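# EXACT IDENTIFICATION OF FILLED SUBSPACES IN BOUNDED GAUSSIAN MIXTURES WITH ARBITRARILY MANY COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse and cosparse signals with Gaussian amplitudes are mixtures of exponentially many Gaussians. We study subspace identification for any mixture of centered Gaussians in $\mathbb R^d$ whose covariances are bounded by the identity, with no assumption on the number of components or on the mixing law. For each fixed $\lambda>0$, a randomized polynomial-time algorithm finds exactly, from $O(d^{10})$ noiseless samples, every subspace $H$ such that $\mathbb E[yy^\top\mathbf 1_{y\in H}]\succeq\lambda P_H$. An extension that allows a few thin directions yields all ideal normal vectors of any dictionary with $d+O(1)$ atoms, however ill-conditioned, from Bernoulli-Gaussian data of fixed rate. We also recover the rows of deterministic overcomplete analysis operators that satisfy the filling condition. The algorithm uses exact real arithmetic, and the exponent of its running time is a large polynomial in $1/\lambda$.

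***Index Terms*—** Dictionary learning, subspace identification, analysis operator learning, Gaussian mixtures

## 1. INTRODUCTION

A sparse signal model leaves a geometric trace: certain subspaces contain a substantial share of the data. Jaillet, Gribonval, Plumbley and Zayyani [1] proposed to learn a dictionary by finding these subspaces first, through the local minima of $\|Y^\top w\|_1$ on the sphere, where $Y$ is the data matrix. Their first step makes sense without any dictionary. In this paper we solve it in polynomial time for all bounded mixtures of centered Gaussians, for the subspaces that a constant share of the data fills.

Earlier guarantees rely on more specific structure. A basis can be recovered exactly when the coefficients are independent [2], [3]. Moment methods approximate overcomplete dictionaries under conditioning assumptions [4], [5]. For overcomplete analysis operators, the published guarantees that we know concern local optimality or descent [6], [7]. Algorithms for mixtures of hyperplanes or regressions have a cost that grows with the number of components [8], [9], [10], which here is exponential or infinite. List-decodable subspace recovery [11], [12] tolerates arbitrary outliers, but reaches small error only for anti-concentrated inliers. This fails for sparse data, where the points of one hyperplane give constant mass to many others. Without distributional assumptions, the problem is believed to be hard [13].

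Sections 1.1 and 1.2 give the model and the main theorem. Section 2 contains the main new tool, a way to guess the second moment of any hidden subpopulation from the fourth moments of the data. Section 3 applies the theorem to dictionaries and analysis operators. Section 4 builds the algorithm, in which a windowed form of the criterion of [1] makes the recovery exact.

### 1.1. Problem setting

The training vectors $y_n\in\mathbb R^d$ are independent copies of a random vector $y$. We call $y$ a *bounded Gaussian mixture* if there is a hidden state, of arbitrary law, conditionally on which
$$y\sim\mathcal N(0,\Sigma),\qquad 0\preceq\Sigma\preceq I .$$
Each training vector has its own hidden state, so no covariance need occur twice.

We write $P_H$ for the orthogonal projector onto $H$, $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\hat{\mathbb E}$ for the sample average. The space $\mathbb S^d$ of symmetric matrices carries the Frobenius inner product. We compute with exact real numbers, and count eigendecompositions and linear or semidefinite programs of polynomial size as polynomial-time operations.

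### 1.2. Filled subspaces

A *population* is an event $\mathcal E$ determined by the hidden state. Its second moment is $R=\mathbb E[\Sigma\mathbf 1_{\mathcal E}]$. It is *$\lambda$-balanced* if $\lambda\Sigma\preceq R$ on $\mathcal E$.

**Definition.** A subspace $H$ with $0<\dim H<d$ is *$(\lambda,r)$-filled* if it is the range of $R$ for some $\lambda$-balanced population, and at most $r$ nonzero eigenvalues of $R$ are smaller than $\lambda$.

Almost surely, $y\in H$ if and only if $\operatorname{range}\Sigma\subset H$. Hence $H$ is $(\lambda,0)$-filled as soon as
$$\mathbb E[yy^\top\mathbf 1_{y\in H}]\succeq\lambda P_H. \tag{1}$$
The parameter $r$ allows some directions of $H$ to be arbitrarily thin. Filled subspaces may overlap and may be arbitrarily close to one another.

**Theorem 1.** *Let $0<\lambda\le1$ and let $r\ge0$ be an integer. There are a constant $c=c(\lambda,r)$, polynomial in $1/\lambda$ for fixed $r$, and a randomized algorithm with the following property. Given $cd^{10}$ samples of any bounded Gaussian mixture, it returns in time $(2d)^c$ a list of subspaces such that, with probability at least $0.99$:*

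*(i) every $(\lambda,r)$-filled subspace is in the list;*

*(ii) every listed $H$ satisfies $\mathbb P(y\in H)\ge\lambda/2$, and $\mathbb P(y\in H\setminus H')\ge(2d)^{-c}$ for every subspace $H'\subsetneq H$.*

The exponent of the running time must depend on $\lambda$. If the coordinates of $y$ are independent Bernoulli-Gaussian variables of rate $1/2$, all $\binom dj$ coordinate subspaces of codimension $j$ are $(2^{-j-1},0)$-filled.

The rest of the paper answers four questions:

(a) How much do the fourth moments reveal about the mixing law?

(b) Can the second moment of an arbitrary population be approximated?

(c) Which sparse models have filled subspaces?

(d) How can an approximation be made exact?

## 2. ANALYSIS OF FOURTH MOMENTS

This section deals with questions (a) and (b).

### 2.1. A surrogate for the mixing law

On $\mathbb S^d$, define $\mathcal C(X)=\mathbb E[\langle\Sigma,X\rangle\Sigma]$ and $\mathcal T(X)=\mathbb E[\Sigma X\Sigma]$. Wick's formula gives
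$$\mathcal M(X):=\mathbb E[(y^\top Xy)\,yy^\top]=\mathcal C(X)+2\mathcal T(X).$$
Let $FX=\langle\Sigma,X\rangle\in L^2$. Then $\mathcal C=F^*F$ and $R=F^*\mathbf 1_{\mathcal E}$, so the second moments of all populations lie in an ellipsoid determined by $\mathcal C$. However, only $\mathcal M$ can be estimated, and it does not determine $\mathcal C$.

We therefore choose any operator that is consistent with the data. A positive semidefinite operator on $\mathbb S^d$ has the form $\mathcal C'(X)=\sum_j\langle A_j,X\rangle A_j$. The operator $\mathcal T'(X)=\sum_jA_jXA_j$ is obtained from it by permuting tensor indices, so it depends linearly on $\mathcal C'$. Given $0<\theta\le1$ and an estimate with $\|\hat{\mathcal M}-\mathcal M\|\le\theta/2$, we solve the semidefinite program

$$\textbf{P1:}\quad\text{find }\mathcal C'\succeq0\quad\text{subject to}\quad\mathcal T'(I)\preceq I,\quad\|\mathcal C'+2\mathcal T'-\hat{\mathcal M}\|\le\theta/2 .$$

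It is feasible, since $\mathcal C$ is a solution. Let $(\sigma_j,E_j)$ be the eigenvalues and orthonormal eigenvectors of the solution found. Take $A_j=\sqrt{\sigma_j}E_j$ and put
$$F'X=(\langle A_j,X\rangle)_j,\qquad\mathcal V=\operatorname{span}\{E_j:\sigma_j>\theta^2\}.$$
The constraint $\mathcal T'(I)\preceq I$ gives
$$\sum_jA_j^2\preceq I,\qquad\sum_{\sigma_j>\theta^2}E_j^2\preceq\theta^{-2}I. \tag{2}$$

The next lemma answers question (a). Using $\mathcal C'$ in place of $\mathcal C$ causes an error of bounded Frobenius norm, and the known space $\mathcal V$ detects every direction in which this error is significant.

**Lemma 1.** *For every population there is a vector $f'$ with $\|f'\|\le1$ such that $\Delta=R-\sum_jf'_jA_j$ has the following properties:*

*(i) $\|\Delta\|_F^2\le5$;*

*(ii) if a unit vector $z$ satisfies $\|\Delta z\|>9\theta^{1/4}$, then $\|Zz\|>\theta$ for some $Z\in\mathcal V$ with $\|Z\|_F\le1$.*

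*Proof.* Let $\mathcal D(X,Y)=\langle F'X,F'Y\rangle-\langle FX,FY\rangle$ be the bilinear form of $\mathcal C'-\mathcal C$. By Cauchy-Schwarz and (2),
$$|\langle Y,\mathcal T'(X)\rangle|\le\sum_j\|YA_j\|_F\|XA_j\|_F\le\|X\|_F\|Y\|_F .$$
The same holds for $\mathcal T$, because $\mathbb E\Sigma^2\preceq I$. As $\|\mathcal C'+2\mathcal T'-\mathcal M\|\le\theta$, we get
$$|\mathcal D(X,Y)|\le5\|X\|_F\|Y\|_F. \tag{3}$$
Consequently $\langle R,X\rangle^2\le\|FX\|^2\le\|F'X\|^2+5\|X\|_F^2$. The functional $(F'X,\sqrt5X)\mapsto\langle R,X\rangle$ thus has norm at most one. Representing it by a pair $(f',X_0)$ of norm at most one gives $R=\sum_jf'_jA_j+\sqrt5X_0$, which proves (i).

For (ii), suppose that $\|Zz\|\le\theta$ for all $Z$ in the unit ball of $\mathcal V$. For a unit vector $a$, put $Y_a=(az^\top+za^\top)/2$. We have $\langle aa^\top,\mathcal T'(zz^\top)\rangle=\|F'Y_a\|^2$, and likewise without primes. Therefore
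$$|\mathcal D(aa^\top,zz^\top)+2\mathcal D(Y_a,Y_a)|\le\theta. \tag{4}$$
Let $\Pi$ be the projector onto $\mathcal V$ and let $Y_a^\circ=Y_a-\Pi Y_a$. Our assumption gives $\|\Pi Y_a\|_F\le\theta$, and the definition of $\mathcal V$ gives $\|F'Y_a^\circ\|\le\theta$. By (3),
$$\|FY_a^\circ\|^2=\|F'Y_a^\circ\|^2-\mathcal D(Y_a^\circ,Y_a^\circ)\le11\theta+|\mathcal D(Y_a,Y_a)|. \tag{5}$$

We apply (5) twice. For $a=z$, (4) gives $|\mathcal D(Y_z,Y_z)|\le\theta/3$, so $\|FY_z^\circ\|\le4\sqrt\theta$. For general $a$, both $F(aa^\top)$ and $F'(aa^\top)$ have norm at most one. Splitting $zz^\top=\Pi Y_z+Y_z^\circ$ then gives
$$|\mathcal D(aa^\top,zz^\top)|\le5\theta+\theta+4\sqrt\theta\le10\sqrt\theta .$$
Now (4) gives $|\mathcal D(Y_a,Y_a)|\le6\sqrt\theta$, and (5) gives $\|FY_a^\circ\|\le5\theta^{1/4}$. Finally,
$$a^\top\Delta z=\langle\Delta,\Pi Y_a\rangle+\langle\mathbf 1_{\mathcal E},FY_a^\circ\rangle-\langle f',F'Y_a^\circ\rangle\le\sqrt5\,\theta+5\theta^{1/4}+\theta\le9\theta^{1/4}.$$
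This holds for every unit $a$, so $\|\Delta z\|\le9\theta^{1/4}$. ∎

### 2.2. Guessing the second moment of a population

The following shift argument is that of the dual Sudakov inequality [14, Section 3.3]. Gaussian events of inverse polynomial probability are used in a similar way for tensor decomposition in [5].

**Lemma 2.** *Let $B_j\in\mathbb S^d$ satisfy $\sum_jB_j^2\preceq\sigma^2I$. Let $\|f\|\le1$, $\alpha>0$ and $\gamma=2\sigma\sqrt{2\log2d}/\alpha$. For a standard Gaussian vector $g$,*
$$\mathbb P\Big(\Big\|\gamma^{-1}\sum_jg_jB_j-\sum_jf_jB_j\Big\|\le\alpha\Big)\ge\tfrac12(2d)^{-4\sigma^2/\alpha^2}.$$

*Proof.* We have $\mathbb E\|\sum_jg_jB_j\|\le\sigma\sqrt{2\log2d}$ [15, Theorem 4.1.1]. The symmetric set $\mathcal K=\{x:\|\sum_jx_jB_j\|\le\alpha\gamma\}$ therefore has Gaussian measure at least $1/2$. Hence
$$\mathbb P(g\in\mathcal K+\gamma f)=e^{-\gamma^2\|f\|^2/2}\,\mathbb E[\mathbf 1_{\mathcal K}(g)\cosh(\gamma f^\top g)]\ge\tfrac12e^{-\gamma^2/2}.\qquad∎$$

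> **Algorithm 1** Guess of a second moment, with accuracy $0<\epsilon\le1$
>
> Set $\theta=(\epsilon/36)^4$, $k=\lceil64/\theta^2\rceil$, $m=\lceil320/(\epsilon\theta)^2\rceil$ and $\gamma=8\sqrt{2\log2d}/\epsilon$.
>
> 1. Solve P1.
> 2. Draw $m$ independent standard Gaussian elements of $\mathcal V$. From each, keep the $\min(k,d)$ eigenvectors of largest absolute eigenvalue. Let $U$ be the span of all these vectors.
> 3. Draw $\hat\Delta$ uniformly among the symmetric matrices with range in $U$ and Frobenius norm at most $3$.
> 4. Return $\hat R=\gamma^{-1}\sum_jg_jA_j+\hat\Delta$, with $g$ standard Gaussian.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. For a bounded Gaussian mixture, if $\|\hat{\mathcal M}-\mathcal M\|\le\theta/2$, then for every population*
$$\mathbb P(\|\hat R-R\|\le\epsilon)\ge(2d)^{-(2/\epsilon)^{c_0}},$$
*where the probability is over the draws of Algorithm 1.*

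*Proof.* Take $f'$ and $\Delta$ from Lemma 1, and note that $9\theta^{1/4}=\epsilon/4$. Let $U_i$ be the span obtained after $i$ draws in step 2, with $U_0=\{0\}$.

Suppose that $\|\Delta P_{U_i^\perp}\|>\epsilon/4$, and let $z\in U_i^\perp$ be a leading unit eigenvector of $P_{U_i^\perp}\Delta^2P_{U_i^\perp}$. Lemma 1 provides $Z\in\mathcal V$ with $\|Z\|_F\le1$ and $\|Zz\|>\theta$. By Lemma 2 and (2), with conditional probability at least $\frac12(2d)^{-256/\theta^4}$, a fixed multiple $\hat Z$ of the next draw satisfies $\|\hat Z-Z\|\le\theta/8$.

In that case, let $V$ be the span of the eigenvectors kept from $\hat Z$. The singular values of $Z$ beyond the $k$-th are at most $\theta/8$, so those of $\hat Z$ are at most $\theta/4$. Thus $\|ZP_{V^\perp}\|\le3\theta/8$, which forces $\|P_Vz\|\ge\theta/2$. With $W=U_{i+1}\cap U_i^\perp$, we have $\|P_Wz\|=\|P_{U_{i+1}}z\|\ge\theta/2$. Therefore
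$$\|\Delta P_{U_{i+1}}\|_F^2-\|\Delta P_{U_i}\|_F^2=\operatorname{tr}\big(P_WP_{U_i^\perp}\Delta^2P_{U_i^\perp}\big)>\frac{\epsilon^2}{16}\|P_Wz\|^2\ge\frac{\epsilon^2\theta^2}{64}.$$
Since $\|\Delta\|_F^2\le5$, this cannot happen $m$ times. So $\|\Delta P_{U^\perp}\|\le\epsilon/4$ with probability at least $(\frac12(2d)^{-256/\theta^4})^m$, and then $\|\Delta-P_U\Delta P_U\|\le\epsilon/2$.

By comparing volumes, step 3 gives $\|\hat\Delta-P_U\Delta P_U\|_F\le\epsilon/4$ with probability at least $(\epsilon/12)^{(km)^2}$. By Lemma 2, the Gaussian term in step 4 is within $\epsilon/4$ of $\sum_jf'_jA_j$ with probability at least $\frac12(2d)^{-64/\epsilon^2}$. Multiplying the three probabilities proves the theorem. ∎

## 3. EXAMPLES

Before proving Theorem 1, we use it to answer question (c).

### 3.1. Ideal normal vectors of a dictionary

In the model of [1], $y=\Phi x$ for a $d\times K$ dictionary $\Phi$ of rank $d$. Each index belongs to the support $S$ of $x$ independently with probability $p$, and the nonzero entries are independent standard Gaussians. An *ideal normal vector* is a unit normal to a hyperplane spanned by $d-1$ atoms.

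**Corollary 1.** *Fix $0<p<1$ and $r\ge0$, and let $d$ be large enough. For every such dictionary with $K\le d+r$, the set of ideal normal vectors can be computed exactly from $O(d^{10})$ samples in polynomial time, with probability at least $0.9$. If any $d$ atoms are linearly independent, the atoms are also recovered, up to order and scale. The bounds depend only on $d$, $p$ and $r$.*

*Proof.* Here $\Sigma=\Phi_S\Phi_S^\top$ and $\mathbb E\Sigma=p\Phi\Phi^\top$. By Chebyshev's inequality for $(\mathbb E\Sigma)^{-1/2}y$, the empirical covariance $\hat\Gamma$ of a separate batch of $O(d^2/p^2)$ samples satisfies $\frac12\mathbb E\Sigma\preceq\hat\Gamma\preceq2\mathbb E\Sigma$ with probability at least $0.99$. After multiplying the data by $(p/2)^{1/2}\hat\Gamma^{-1/2}$, we may assume that $\frac14I\preceq\Phi\Phi^\top\preceq I$. The mixture is then bounded.

Let $T$ index $d-1$ independent atoms. The population $\{S\subset T\}$ has
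$$R=p(1-p)^{K-d+1}\Phi_T\Phi_T^\top,$$
and $\Sigma\preceq\Phi_T\Phi_T^\top$ on it. The matrix $\Phi_T\Phi_T^\top$ differs from $\Phi\Phi^\top$ by a matrix of rank at most $r+1$, so at least $d-r-1$ of its eigenvalues are at least $1/4$. Its range is therefore $(\lambda,r)$-filled with $\lambda=p(1-p)^{r+1}/4$, and is listed.

Conversely, let $H$ be a listed hyperplane and $H'$ the span of the atoms in $H$. Then $\mathbb P(y\in H\setminus H')=0$, so $H'=H$ by Theorem 1(ii).

We obtain the atoms by intersecting subspaces, as in [16]. For a fresh sample, the listed hyperplanes containing it almost surely intersect in $\operatorname{span}\Phi_S$. Take $m=\lceil\log K/\log(1/p)\rceil$ fresh samples. Except with exponentially small probability, any two of their supports have a union of size at most $d$. By independence of the atoms, the $m$ spans then intersect in the span of $\Phi_{S_1\cap\dots\cap S_m}$. Every one-dimensional intersection is thus an atom line, and each atom occurs with probability $p^m(1-p^m)^{K-1}\ge p/(eK)$. So $O(p^{-1}K\log K)$ repetitions give all atoms. ∎

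For dictionaries in general position there are $2\binom K{d-1}$ ideal normal vectors. Bounded $K-d$ is therefore exactly the range in which they can all be written down in polynomial time.

### 3.2. Rows of an analysis operator

Let $\Omega$ have nonzero rows $\omega_1,\dots,\omega_K\in\mathbb R^d$, with $K\ge d$. In the cosparse model, a set $S$ of rows is drawn and $y=Q_Sg$, where $Q_S$ projects onto the kernel of $\Omega_S$ and $g$ is standard Gaussian. This is the noiseless model of [7] before normalization, and it is a bounded Gaussian mixture.

**Corollary 2.** *Fix $\lambda>0$. For any operator and any law of $S$, with probability at least $0.99$, the list of Theorem 1 contains $\omega_k^\perp$ for every $k$ such that*
$$\mathbb E[Q_S\mathbf 1_{k\in S}]\succeq\lambda P_{\omega_k^\perp}. \tag{6}$$
*Condition (6) holds for all rows in the following two cases.*

*(i) $S$ is a uniform $\ell$-subset. For some fixed $0<\alpha<1$ and some $\ell'\le d$, we have $\alpha K\le\ell\le(1-\alpha)\ell'$. For each $k$, at least a fraction $\alpha$ of the $\ell'$-row submatrices containing row $k$ have full rank and condition number at most $1/\alpha$. Then $\lambda=\alpha^5$ works. If moreover any $d$ rows are independent and $d$ is large enough, the listed hyperplanes are exactly the $\omega_k^\perp$.*

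*(ii) $\Omega$ is the finite-difference operator of a graph of maximum degree $D$, in an unknown orthonormal basis, and each edge lies in $S$ independently with probability $0<q<1$. Then $\lambda=q(1-q)^{2D}$ works.*

*Proof.* Condition (6) implies (1), which gives the first assertion.

(i) Condition on $k\in S$, an event of probability at least $\alpha$. Generate $S$ inside a uniform $\ell'$-set $S'\ni k$. With probability at least $\alpha$, the extreme singular values of $\Omega_{S'}$ satisfy $s_{\min}\ge\alpha s_{\max}$. Fix such an $S'$ and a unit vector $x\perp\omega_k$, and write
$$x=Q_{S'}x+x',\qquad x'=\sum_{j\in S'}a_j\omega_j .$$
Since $x'\perp\omega_k$, we have $\|x'\|^2\le\|x'-a_k\omega_k\|^2\le s_{\max}^2\sum_{j\ne k}a_j^2$. Also,
$$\|Q_Sx\|^2\ge\|Q_{S'}x\|^2+s_{\min}^2\sum_{j\in S'\setminus S}a_j^2 .$$
Each $j\in S'\setminus\{k\}$ is left out of $S$ with probability at least $\alpha$. The conditional mean of $\|Q_Sx\|^2$ is thus at least $\alpha^3$, which gives (6).

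Now suppose that any $d$ rows are independent, and let $w^\perp$ be listed. Consider the minimal sets $T$ of rows whose span contains $w$. Every $d$-set contains exactly one of them, so at most one, say $T_0$, has size at most $d/2$. Generating $S$ inside a uniform $d$-set shows that $S$ contains a larger one with probability at most $(\ell/d)^{d/2}\le(1-\alpha)^{d/2}$. Put $H'=\ker\Omega_{T_0}$, or $H'=\{0\}$ if there is no $T_0$. Then $\mathbb P(y\in w^\perp\setminus H')\le(1-\alpha)^{d/2}$. For large $d$, Theorem 1(ii) forces $H'=w^\perp$, so $|T_0|=1$.

(ii) The projector $Q_S$ averages over the connected components of $S$. Given that $S$ contains the edge $\{i,j\}$, this pair is a component with probability at least $(1-q)^{2D}$. Each other vertex is isolated with probability at least $(1-q)^D$. The corresponding rank-one projectors sum to the projector onto $(e_i-e_j)^\perp$, which gives (6). ∎

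In case (ii) the list may contain further hyperplanes that carry data, such as those defined by the difference of two nearby vertices.

## 4. IDENTIFICATION ALGORITHM

We turn to question (d). The algorithm alternates between two steps. Algorithm 1, applied to magnified data, reduces the error by a constant factor. The $\ell_1$ criterion then crosses, in a single step, any range of scales that contains little data.

**Windows:** Gaussian reweighting is a known tool for mixtures [17]. We combine it with a dilation. Attach to each sample an independent exponential variable $\xi$ of mean one. For a matrix $L$ with $L^\top L\succeq I$, put
$$y^L=Ly\ \text{ if }\ \|Ly\|^2\le\|y\|^2+2\xi,\qquad y^L=0\ \text{ otherwise}.$$
We call the first case *acceptance*. For a unit vector $u$ and $0<\delta\le1$, let $L_{u,\delta}=I+(\delta^{-1}-1)uu^\top$.

**Lemma 3.** *Let $L=L_{u,\delta}$. Then $y^L$ is a bounded Gaussian mixture, with acceptance included in the hidden state. Let $\mathcal E$ be $\lambda$-balanced, with $u^\top\Sigma u\le\delta^2$ on $\mathcal E$. Then the accepted part of $\mathcal E$ is $(\lambda/3)$-balanced, and its second moment satisfies $\frac13LRL\preceq\tilde R\preceq LRL$.*

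*Proof.* Put $t=\delta^{-2}-1$ and $G=I+t\Sigma^{1/2}uu^\top\Sigma^{1/2}$. Given $y$, acceptance has probability $\exp(-t(u^\top y)^2/2)$. Given the hidden state, it therefore has probability $(\det G)^{-1/2}$, and the accepted vector is centered Gaussian with covariance
$$\tilde\Sigma=L\Sigma^{1/2}G^{-1}\Sigma^{1/2}L .$$
Since $\Sigma^{1/2}L^2\Sigma^{1/2}\preceq G$, we have $\tilde\Sigma\preceq I$. On $\mathcal E$ we have $I\preceq G\preceq2I$ and $\det G\le2$. Hence $2^{-3/2}LRL\preceq\tilde R\preceq LRL$, and $\lambda\tilde\Sigma\preceq LRL\preceq3\tilde R$. ∎

Because $\xi$ is memoryless, $y^{L_{u,\delta}L}$ has the law of $y^L$ windowed afresh by $L_{u,\delta}$. We always implement successive windows in this way. Projection onto a subspace $W$ preserves bounded mixtures and balance, and it commutes with the window when $u\in W$. All data used below thus have the form $P_Wy^L$.

**Empirical averages:** One sample serves for all windows.

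**Lemma 4.** *There is an absolute constant $C$ such that $N\ge Cd^{10}/\eta^2$ samples give, with probability at least $0.999$,*
$$\big\|(\hat{\mathbb E}-\mathbb E)\big[(y^L)^{\otimes i}\,\mathbf 1_J(y^L)\big]\big\|_F\le\eta \tag{7}$$
*for all $L$, all $0\le i\le4$, and every set $J$ that is a subspace or an intersection of at most five open or closed half-spaces.*

*Proof.* Consider the functions $\mathbf 1_J(y^L)\prod_{j\le i}a_j^\top y^L$ with unit vectors $a_j$. Their subgraphs are defined by $O(1)$ polynomial inequalities of degree $O(1)$ in $O(d^2)$ parameters, so they have VC dimension $v=O(d^2)$ [18]. The functions have the envelope $(1+\|y\|^2+2\xi)^2$, of $L^2$ norm $O(d^2)$.

For such a class, the expected uniform deviation is $O(\sqrt{v/N})$ times the $L^2$ norm of the envelope [19, Theorems 2.6.7 and 2.14.1]. This is $O(d^3/\sqrt N)$. The Frobenius norm in (7) is at most $d^2$ times the largest entry, and Markov's inequality concludes. ∎

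We now fix a sample satisfying (7), with $\eta$ a sufficiently high power of $\lambda/2$. Probabilities of success refer to the draws of the algorithm. A run that meets an undefined step is discarded.

**Search for a normal vector:** Suppose that the current data have a $\lambda$-balanced population whose second moment $R$ has all eigenvalues at least $\lambda$, except possibly the smallest. Denote the smallest by $\mu^2\ge0$ and a corresponding unit eigenvector by $w$. With $P=I-ww^\top$ and $\rho(v)=(v^\top Rv)^{1/2}$, we have
$$\max\big(\sqrt\lambda\|Pv\|,\ \mu|w^\top v|\big)\le\rho(v)\le\mu\|v\|+\|Pv\|,\qquad v^\top\Sigma v\le\rho(v)^2/\lambda\ \text{ on }\mathcal E. \tag{8}$$
Set
$$\epsilon=10^{-10}\lambda^8,\qquad\beta=\epsilon^{-1/2},\qquad\kappa=10/\lambda,\qquad\zeta=\lambda^3/1000 .$$
One *round* transforms a unit vector $u$ as follows.

1. Draw a sample index $n$ uniformly and put $\delta=\min(1,|u^\top y_n|/\sqrt\lambda)$.
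2. Run Algorithm 1, with accuracy $\epsilon$, on the data windowed by $L=L_{u,\delta}$. Let $x$ be a unit eigenvector for the smallest eigenvalue of the output. Put $u'=Lx/\|Lx\|$ and $\delta'=9\delta\sqrt{\epsilon/\lambda}$.
3. Let $Y_J$ be the matrix of the current data vectors in the slab $J=\{y:|u'^\top y|\le\kappa\delta'\}$. Return $u^+=v/\|v\|$, where $v$ solves
$$\textbf{P2:}\quad\min_v\|Y_J^\top v\|_1\quad\text{subject to}\quad u'^\top v=1 .$$

Problem P2 is the criterion of [1], restricted to a slab and normalized linearly as in [2], [20], [21]. The *search* starts from any unit vector and performs a number of rounds drawn uniformly from $\{0,\dots,M\}$, where $M=\lfloor1/\zeta\rfloor+1$.

**Lemma 5.** *With probability at least $(2dN)^{-(2/\lambda)^{c_1}}$, where $c_1$ is absolute, the search returns a unit vector $u$ with $\rho(u)\le\beta\mu$. In particular, if $\mu=0$, it then returns exactly $\pm w$.*

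*Proof.* Consider a round that starts with $\rho:=\rho(u)>\beta\mu$.

*Step 1.* Call $\delta$ *valid* if $\min(1,\rho/\sqrt\lambda)\le\delta\le3\rho/\lambda$. By (8) and $\mathbb E[u^\top\Sigma u\,\mathbf 1_{\mathcal E}]=\rho^2$, the variance $u^\top\Sigma u$ lies in $[\rho^2/2,\rho^2/\lambda]$ with probability at least $\lambda/2$. A standard Gaussian has absolute value in $[\sqrt2,3]$ with probability above $0.15$. Hence
$$\mathbb P\big(\rho\le|u^\top y|\le3\rho/\sqrt\lambda\big)\ge0.07\lambda .$$
By (7), some sample falls in this range. So $\delta$ is valid with probability at least $1/N$. This argument only uses $\rho>0$.

For a valid $\delta$, Lemma 3 applies and $\|Pu\|\le\delta$. It follows that $\delta\le\|L^{-1}w\|\le\sqrt2\,\delta$, and so
$$\|L^{-1}v\|\le\sqrt2\,\delta\,|w^\top v|+\rho(v)/\sqrt\lambda\qquad\text{for all }v. \tag{9}$$

*Step 2.* Suppose that $\delta$ is valid and that Algorithm 1 returns a matrix within $\epsilon$ of $\tilde R$. Since $\delta\ge\rho>\beta\mu$, testing $\tilde R$ on $L^{-1}w$ shows that its smallest eigenvalue is at most $\mu^2/\delta^2\le\epsilon$. Thus $x^\top\tilde Rx\le3\epsilon$ and $\rho(Lx)^2\le9\epsilon\le\lambda/4$. Inequality (9) with $v=Lx$ gives $\|Lx\|\ge1/(3\delta)$. Consequently
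$$\|Pu'\|\le\rho(u')/\sqrt\lambda\le\delta'\le1/2 .$$

*Step 3.* Let $b=41\lambda^{-3/2}$ and $\tau_0=\kappa\mu/\sqrt\lambda$. We claim that for every $\tau\ge\tau_0$,
$$\mathbb P(\tau<|w^\top y|\le4\kappa\delta')\le\zeta\quad\Longrightarrow\quad\rho(u^+)\le b\tau. \tag{10}$$
Split $J$ into $J_0=J\cap\{|w^\top y|\le\tau\}$ and $J_1=J\setminus J_0$. A centered Gaussian exceeds $\kappa$ standard deviations in absolute value with probability at most $3/\kappa^4$. So (8) gives $\mathbb P(\mathcal E,\ y\notin J_0)\le6/\kappa^4$.

Let $h\perp u'$ be a unit vector. Then $\|Ph\|^2\ge3/4$ and $\mathbb E(h^\top y)^4\le3$. By Cauchy-Schwarz,
$$\mathbb E[(h^\top y)^2\mathbf 1_{J_0}]\ge\tfrac34\lambda-\sqrt{18}/\kappa^2\ge\lambda/2 .$$
Hölder's inequality then gives $\mathbb E[|h^\top y|\mathbf 1_{J_0}]\ge(\lambda/2)^{3/2}/\sqrt3\ge\lambda^{3/2}/5$.

If $y\in J$ and $|w^\top y|>4\kappa\delta'$, then $|(Pu')^\top y|>\kappa\delta'$, which has probability at most $3/\kappa^4\le\zeta$. Under the hypothesis of (10) we therefore have $\mathbb P(y\in J_1)\le2\zeta$, and $\mathbb E[|h^\top y|\mathbf 1_{J_1}]\le\sqrt{2\zeta}\le\lambda^{3/2}/20$.

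We transfer these two bounds to the sample by (7) with $i=1$. Splitting by the sign of $h^\top y$, and in $J_1$ also by that of $w^\top y$, costs $6\eta$ in total. We obtain
$$\hat{\mathbb E}\big[|h^\top y|(\mathbf 1_{J_0}-\mathbf 1_{J_1})\big]\ge\lambda^{3/2}\|h\|/10\qquad\text{for all }h\perp u'.$$
The vector $w^*=w/(u'^\top w)$ is feasible for P2 and has norm at most $2$. Write the minimizer as $v=w^*+h$. The difference $|v^\top y|-|w^{*\top}y|$ is at least $|h^\top y|-4\tau$ on $J_0$, and at least $-|h^\top y|$ on $J_1$. Optimality thus gives $\|h\|\le40\lambda^{-3/2}\tau$. As $\|v\|\ge1$, (8) yields $\rho(u^+)\le\mu+\|h\|\le b\tau$, proving (10).

*Number of rounds.* Our constants give $4\kappa\delta'\le\rho(u)/(2b)$ and $b\tau_0\le\beta\mu$. If $\rho(u^+)>\beta\mu$, the hypothesis of (10) must fail for all $\tau_0\le\tau<\rho(u^+)/b$. Letting $\tau$ increase to this bound gives
$$\mathbb P\Big(\frac{\rho(u^+)}b\le|w^\top y|\le\frac{\rho(u)}{2b}\Big)\ge\zeta .$$
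These intervals are disjoint in successive rounds, so there are at most $1/\zeta$ of them. If steps 1 and 2 keep succeeding, the target is therefore reached within $M$ rounds. Each round succeeds with probability at least $N^{-1}(2d)^{-(2/\epsilon)^{c_0}}$ by Theorem 2, and the search stops at the right round with probability $1/(M+1)$. ∎

**Subspaces of any dimension:** A random projection reduces the general case to the search above. Each thin direction is removed by one permanent window.

> **Algorithm 2** One trial of subspace identification
>
> Draw $s^*$ uniformly in $\{1,\dots,d-1\}$. Set $L=I$ and $\lambda_*=\lambda$.
>
> **for** $s=\max(s^*-r,0),\dots,s^*$ **do**
>
> 1. Run Algorithm 1 on $y^L$ with accuracy $\lambda_*/4$. Let $V$ be spanned by eigenvectors for the $s$ largest eigenvalues of the output.
> 2. Draw a uniform unit vector $\nu\in V^\perp$ and put $W=V\oplus\mathbb R\nu$.
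> 3. Run the search in $W$ on $P_Wy^L$, with parameter $\lambda_*/2$. Let $u$ be its output.
> 4. **If** $s=s^*$, return $\operatorname{span}\{y_n:u^\top Ly_n=0\}$.
> 5. **Otherwise** draw $\delta$ for $u$ as in step 1 of that search. Set $L\leftarrow L_{u,\delta}L$ and $\lambda_*\leftarrow10^{-16}\lambda_*^{10}$.
>
> **end for**

*Proof of Theorem 1.* The parameter $\lambda_*$ is updated at most $r$ times. Choose $\eta$ small enough for its last possible value, and take $N=\lceil Cd^{10}/\eta^2\rceil$. For fixed $r$, $1/\eta$ is polynomial in $1/\lambda$. Assume (7), and let $H$ be $(\lambda,r)$-filled, with population $\mathcal E$.

*The samples in $H$ span $H$.* Given $H'\subsetneq H$, take a nonzero $x\in H$ orthogonal to $H'$. Balance gives
$$0<x^\top Rx\le\mathbb P(\mathcal E,\ x^\top\Sigma x>0)\,x^\top Rx/\lambda .$$
Hence $\mathbb P(y\in H\setminus H')\ge\lambda$. By (7), some sample lies in $H\setminus H'$.

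*One trial.* Suppose that $s^*=\dim H$. We maintain the following invariant at the start of iteration $s$: the data $y^L$ have a $\lambda_*$-balanced population whose second moment $R$ has range $LH$ and at least $s$ eigenvalues that are at least $\lambda_*$. It holds initially by the definition of a filled subspace.

Suppose that step 1 approximates $R$ within $\lambda_*/4$. Then $x^\top Rx\ge\lambda_*/2$ for every unit $x\in V$. The compression of $R$ to $W$ thus satisfies the assumptions of the search with parameter $\bar\lambda=\lambda_*/2$. Let $\mu$, $w$ and $\beta$ refer to this search, and suppose that it succeeds. There are two cases.

If $s<s^*$, then $V+(LH)^\perp$ is a proper subspace, so it almost surely does not contain $\nu$. Since $V\cap(LH)^\perp=\{0\}$, we get $W\cap(LH)^\perp=\{0\}$, that is, $\mu>0$. Suppose that the scale drawn in step 5 is valid, so that $\delta\le3\beta\mu/\bar\lambda$. For a unit vector $x\in W$, put $v=L_{u,\delta}x\in W$. By (8) and (9),
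$$1\le\big(\sqrt2\,\delta/\mu+\bar\lambda^{-1/2}\big)\rho(v)\le6\beta\rho(v)/\bar\lambda .$$
Lemma 3, applied in $\mathbb R^d$, now gives
$$x^\top\tilde Rx\ge\frac{\rho(v)^2}3\ge\frac{\bar\lambda^2}{108\beta^2}\ge10^{-16}\lambda_*^{10}.$$
It also gives the required range and balance. As $\dim W=s+1$, the invariant holds for the next iteration.

If $s=s^*$, then $R$ has rank $s<\dim W$. So $\mu=0$, and $u=\pm w$ is orthogonal to $LH$. The relation $V\cap(LH)^\perp=\{0\}$ implies both $u^\top\nu\ne0$ and $\mathbb R^d=LH\oplus V^\perp$. Write $Ly_n=h_n+k_n$ in this decomposition. Then
$$u^\top Ly_n=(u^\top\nu)(\nu^\top k_n).$$
The vectors $k_n$ are fixed before $\nu$ is drawn. Almost surely, this product vanishes exactly when $k_n=0$, that is, when $y_n\in H$. The trial therefore returns $H$.

*Repetition.* By Theorem 2 and Lemma 5, all the above suppositions hold with probability at least $p_0=(2d)^{-c'}$, where $c'$ is polynomial in $1/\lambda$ for fixed $r$. A trial returns one subspace, so there are at most $1/p_0$ filled subspaces. Hence $B=\lceil p_0^{-1}\log(1000/p_0)\rceil$ trials return all of them with probability at least $0.999$.

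*Selection.* Draw a second batch of $N$ samples. Keep a candidate if it contains at least $3\lambda N/4$ of them and is spanned by those it contains. When (7) holds for this batch, every filled subspace is kept, and every kept subspace has probability at least $\lambda/2$.

A candidate $H$ that has a proper subspace $H'$ with $\mathbb P(y\in H\setminus H')<1/(1000NB)$ is kept with probability at most $1/(1000B)$. A union bound over the candidates gives (ii), after enlarging $c$. The total failure probability is at most $0.004$. ∎

## 5. CONCLUSION

For bounded mixtures of centered Gaussians and fixed $\lambda$ and $r$, all $(\lambda,r)$-filled subspaces can be identified exactly in polynomial time, whatever the number of components. Fourth moments do not determine the mixing law, but they confine the ambiguity enough for the second moment of any population to be guessed. The $\ell_1$ criterion then removes the remaining error. This carries out both steps of the program of [1] for Bernoulli-Gaussian data of fixed rate and dictionaries in general position with a bounded number of extra atoms. It also applies to analysis operators that are neither random nor incoherent.

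The exponents are far too large for practical use. The proofs also require Gaussian amplitudes and subspaces of constant probability. It remains open whether these restrictions can be relaxed, in particular to reach subspaces that carry an inverse polynomial share of the data.
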